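\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,indentfirst}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ex}[theo]{Example}

\title{A Characterization of Separate Ratio-Type Copulas with Monotone Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Separate Ratio-Type Copulas, $uv/(1-\theta f(u)g(v))$, build a dependence model from two functions of one variable. The basic questions about them are which functions give a copula, and how much dependence the resulting copulas can carry.

We describe all such copulas with monotone generators. For every decreasing curve from $(1,0)$ to $(0,1)$ that otherwise avoids the axes, exactly one separate ratio-type copula has a density that is continuous on $(0,1]^2$ and vanishes on the curve. Every member with monotone generators arises from one of these, or from an explicit one-parameter family, by taking maxima with independent variables, and no copula in the list is redundant. We also show that the admissible values of $\theta$ need not form an interval: for convex generators they can form any compact set between $[-3-2\sqrt2,1]$ and $(-\infty,1]$. Finally, for arbitrary generators, we find the best possible pointwise lower bound. It gives the exact minimum of Blomqvist's $\beta$ and raises the known lower bound on Spearman's $\rho$ from $-0.9139\ldots$ to $7-19\pi^2/24=-0.8134\ldots$
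\end{abstract}

\section{Introduction}

A copula is what remains of a joint distribution once its margins have been made uniform. Applications in finance, hydrology and reliability call for families of copulas with a short formula and a wide range of dependence \cite{N}. Before such a formula can be used, one has to know when it defines a copula.

Recall that a function $C$ on $S=[0,1]^2$ is a bivariate copula when:
\begin{enumerate}
\item $C(u,0)=C(0,v)=0$, $C(u,1)=u$ and $C(1,v)=v$;
\item $C$ is 2-increasing, that is, for $u_1\le u_2$ and $v_1\le v_2$,
$$C(u_2,v_2)-C(u_2,v_1)-C(u_1,v_2)+C(u_1,v_1)\ge0 .$$
\end{enumerate}

\textit{Ratio-Type Copulas} are obtained by dividing $uv$ by $1-\theta\phi(u,v)$. They are called \textit{Separate} when $\phi$ is a product of two \textit{generators}:
\begin{equation}\label{eq_D}
D_\theta(u,v)=\frac{uv}{1-\theta f(u)g(v)},\qquad \theta\in\R .
\end{equation}
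The generators $1-u$ and $1-v$ give the Ali--Mikhail--Haq family.

El Ktaibi, Bentoumi and Mesfioui \cite{KBM} found an interval of admissible values of $\theta$ under assumptions which, once normalized, read:
\begin{itemize}
\item[A1.] $f(0)=g(0)=1$ and $f(1)=g(1)=0$.
\item[A2.] Both generators decrease strictly.
\item[A3.] $f(u)g(v)\le 1-uv$.
\end{itemize}
Adwan and Sottocornola \cite{AS} showed with a convex example that this interval can be too small. They proved that it is exact for concave generators subject to one further inequality.

El Ktaibi, Portaluri and Sottocornola \cite{KPS} then studied Spearman's $\rho=12\iint_S C-3$ for nonincreasing generators in $C^1[0,1]$. For $\theta>0$ they found its supremum, $0.7783\ldots$ For the class $\mathcal F_-$ with $\theta<0$ they proved that the infimum $\rho_*$ is not attained and satisfies
$$-0.91390719<\rho_*<-0.75430690 ,$$
and they left open the extremal problem in the uniform closure $\overline{\mathcal F_-}$.

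For the additive family $uv+\theta f(u)g(v)$ the whole picture is known: the admissible parameters form an interval determined by four numbers \cite{RU}, and every member is a Bernoulli mixture \cite{BW}. The ratio behaves very differently. Our goals are:
\begin{itemize}
\item To show that under A1, A2, A3 the admissible parameters can form any compact set between $[-3-2\sqrt2,1]$ and $(-\infty,1]$ (Theorem \ref{th_sets}). So no formula for two endpoints can describe them in general.
\item To find the best pointwise lower bound for all copulas \eqref{eq_D}, and to deduce that $\rho_*>-0.8135$ (Theorems \ref{th_low} and \ref{th_rho}).
\item To list all copulas \eqref{eq_D} with monotone generators (Theorem \ref{th_main}, the main result). For $\theta<0$ the building blocks are indexed by decreasing curves (Theorem \ref{th_curve}), and every minimizer of $\rho$ in $\overline{\mathcal F_-}$ is one of them.
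\end{itemize}
We do not determine the exact value of $\rho_*$.

\section{Bivariate copulas of ratio type}

Generators are real functions on $(0,1]$, not identically zero and possibly unbounded. Formula \eqref{eq_D}, with a nonzero denominator, defines $D_\theta$ on $(0,1]^2$, and $D_\theta=0$ on the axes. Nonzero constants can be moved freely between $\theta$, $f$ and $g$. We use two assumptions:
\begin{itemize}
\item[H1.] $f$ and $g$ are locally Lipschitz on $(0,1]$ and $f(1)=g(1)=0$.
\item[H2.] $f$ and $g$ are nonincreasing.
\end{itemize}

The first is no restriction. If $D_\theta$ is a copula, $\theta\neq0$ and $g(v_0)\ne0$, then $\theta g(v_0)f(u)=1-uv_0/D_\theta(u,v_0)$, where $D_\theta(\cdot,v_0)$ is positive and Lipschitz; the same holds for $g$. Up to changes of sign, H2 covers all monotone generators.

Put $f^*=f-uf'$ and $g^*=g-vg'$. Differentiation gives
\begin{equation}\label{eq_der}
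\partial_uD_\theta=\frac{v(1-\theta f^*g)}{(1-\theta fg)^2},\quad
\partial_vD_\theta=\frac{u(1-\theta fg^*)}{(1-\theta fg)^2},\quad
\partial_v\partial_uD_\theta=\frac{Q}{(1-\theta fg)^3},
\end{equation}
where
\begin{align}
Q&=(1-\theta f^*g)(1-\theta fg^*)+\theta(f^*-f)(g^*-g)\label{eq_Q1}\\
 &=2(1-\theta f^*g)(1-\theta fg^*)-(1-\theta fg)(1-\theta f^*g^*).\label{eq_Q2}
\end{align}
If $D_\theta$ is a copula, then $1-\theta fg>0$ and the three expressions \eqref{eq_der} are nonnegative wherever $f'(u)$ and $g'(v)$ exist. Conversely, if H1 holds, $1-\theta fg>0$ and the three expressions are nonnegative a.e., integration shows that $D_\theta$ is a copula.

For compact intervals $I=[x,X]$ and $J=[y,Y]$ in $[0,\infty)$ define
\begin{equation}\label{eq_Lambda}
\Lambda(I,J)=\log\frac{(1+xy)(1+XY)}{(1+Xy)(1+xY)}=\int_I\int_J\frac{d\eta\,d\xi}{(1+\xi\eta)^2}.
\end{equation}
Up to a change of variable this is the Liouville measure on the geodesics of the hyperbolic plane \cite{B}, but we only need the formula.

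\begin{rem}\label{rem_crit}
Let $f$ and $g$ verify H1, H2.
\begin{enumerate}
\item For $\theta>0$, $D_\theta$ is a copula if and only if $\theta f^*g\le1$ and $\theta fg^*\le1$ a.e.
\item For $c>0$, $D_{-c}$ is a copula if and only if
\begin{equation}\label{eq_crit}
\Lambda\big([cf(u),cf^*(u)],[g(v),g^*(v)]\big)\le\log2
\end{equation}
wherever $f'(u)$ and $g'(v)$ exist. Equality means $Q(u,v)=0$.
\end{enumerate}
\end{rem}
\begin{proof}
We have $0\le f\le f^*$ and $0\le g\le g^*$. In the first case the two inequalities are necessary by \eqref{eq_der}, as observed in \cite{AS,KPS}. They imply $Q\ge0$ by \eqref{eq_Q1}, and also
$$\theta f(u)g(v)=u\int_u^1\theta f^*(\xi)g(v)\,\xi^{-2}\,d\xi\le1-u<1 .$$
In the second case only $Q\ge0$ has to be checked, and by \eqref{eq_Q2} this is \eqref{eq_crit}.
\end{proof}

\section{The admissible parameters}

The example of \cite{AS} shows that convex generators can move an endpoint of the interval found in \cite{KBM}. In fact they can destroy the interval.

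\begin{theo}\label{th_sets}
Let $\lambda=3+2\sqrt2$ and let $K$ be a compact set with $[-\lambda,1]\subset K\subset(-\infty,1]$. There are convex generators $f,g\in C^1[0,1]$, verifying A1, A2, A3, such that
$$D_\theta\text{ is a copula}\quad\Longleftrightarrow\quad\theta\in K .$$
\end{theo}
\begin{proof}
Let $\mathcal J$ be a compact family of closed subintervals of $[0,1]$, not all reduced to a point. For $0\le x\le X\le1$ put
$$\ell(x,X)=\max\{\Lambda([cx,cX],J):\ J\in\mathcal J,\ c\ge0,\ -c\in K\}.$$
This function is continuous, zero for $X=x$, strictly increasing in $X$ and nonincreasing in $x$. Therefore
$$\varphi_{\mathcal J}(x)=\max\{X\in[x,1]:\ \ell(x,X)\le\log2\}$$
is continuous and nondecreasing, exceeds $x$ for $x<1$, and equals $1$ near $x=1$.

Let $\varphi$ be the function obtained from the single interval $J_0=[1/\lambda,1]$, and $\psi$ the one obtained from the family $\{[x,\varphi(x)]:0\le x\le1\}$. Since $\Lambda(cI,J)=\Lambda(cJ,I)$, we have $\psi(1/\lambda)=1$. Define $f$ and $g$ by
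\begin{equation}\label{eq_fg}
\int_0^{f(u)}\frac{d\xi}{\varphi(\xi)-\xi}=-\log u,\qquad
\int_0^{g(v)}\frac{d\eta}{\psi(\eta)-\eta}=-\log v .
\end{equation}
Then $f$ is $C^1$, decreases strictly from $1$ to $0$, and $f^*=\varphi(f)$. Near $u=0$ we have $f^*=1$, so $f$ is affine there. As $f^*$ is nonincreasing and $df^*=-u\,df'$, $f$ is convex. The same holds for $g$, and $fg\le(1-u)(1-v)$ gives A3.

By Remark \ref{rem_crit}, a positive $\theta$ is admissible exactly when $\theta\le1$, and every negative $\theta\in K$ is admissible by the choice of $\psi$.

Now let $c>0$ and $-c\notin K$, so that $c>\lambda$. Since $\lambda+1/\lambda=6$,
$$\exp\Lambda([\mu,\lambda\mu],J_0)=\frac{1+6\mu+\mu^2}{(1+\mu)^2}=2-\Big(\frac{1-\mu}{1+\mu}\Big)^2 .$$
This is less than $2$ unless $\mu=1$. Hence $\ell(1/c,\lambda/c)<\log2$ for the family $\{J_0\}$, and $\varphi(1/c)>\lambda/c$. At the point where $f=1/c$ and $g=1/\lambda$, the left side of \eqref{eq_crit} is thus larger than $\Lambda([1,\lambda],J_0)=\log2$.
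\end{proof}

\begin{ex}
There are convex generators whose admissible set is $\{-7\}\cup[-6,1]$, and others for which it is the union of $[-6,1]$ and a Cantor set in $[-8,-7]$.
\end{ex}

\section{The lower bound}

We next ask how small $D_\theta(u,v)$ can be. For $-1<\delta<1$ and $T>0$ set
$$w=\frac12\Big(1-\sqrt{\frac{1+\delta^2}2}\Big),\quad \alpha=\frac{1-4w+\delta}2,\quad \beta=\frac{1-4w-\delta}2,\quad m=1-w+we^{-T}.$$
These numbers are positive, and
\begin{equation}\label{eq_ab}
\alpha+\beta=1-4w,\qquad \alpha\beta=2w^2,\qquad(\alpha+w)(\beta+w)=w(1-w).
\end{equation}
Put
\begin{equation}\label{eq_param}
u=me^{-\alpha T},\qquad v=me^{-\beta T},\qquad z=4w(1-w)\sinh^2(T/2).
\end{equation}

Each $(u,v)\in(0,1)^2$ comes from exactly one pair $(\delta,T)$. Indeed $\delta T=\log(v/u)$. If $u=v$, then $\delta=0$ and $me^{-\beta T}$ decreases from $1$ to $0$ as $T$ grows. If $u<v$, put $T=\delta^{-1}\log(v/u)$ and let $\delta$ go from $1$ to $0$. Then $w$, $\beta$ and $T$ increase, and again $me^{-\beta T}$ decreases from $1$ to $0$. The case $u>v$ is symmetric. We may therefore define
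$$L(u,v)=\frac{uv}{1+z}.$$

\begin{theo}\label{th_low}
Every copula of the form \eqref{eq_D}, with arbitrary generators, satisfies $D_\theta\ge L$ on $(0,1)^2$. At each point, equality holds for some copula with smooth decreasing generators.
\end{theo}
\begin{proof}
Fix $(u,v)$ and its parameters. With $c=we^{-T}/m$ define, for $\xi\ge0$,
$$\kappa(\xi)=\log(1-c+ce^\xi),\qquad \nu(\xi)=\sqrt{c(1-c)}\,(e^\xi-1)\,e^{-\kappa(\xi)} .$$
The function $\nu$ increases strictly from $\nu(0)=0$, and
$$\nu(T)^2=z,\quad \kappa(T)=-\log m,\quad\kappa'(T)=w,\quad \kappa''=\kappa'(1-\kappa'),$$
$$1+\nu(\xi)\nu(\eta)=e^{\kappa(\xi+\eta)-\kappa(\xi)-\kappa(\eta)} .$$
Suppose that $f(e^{-s(\xi)})=\nu(\xi)$ and $g(e^{-t(\eta)})=\nu(\eta)$ with $s$ and $t$ increasing, and write $A=s-\kappa$, $B=t-\kappa$. Then
\begin{equation}\label{eq_comp}
D_{-1}(e^{-s(\xi)},e^{-t(\eta)})=e^{-A(\xi)-B(\eta)-\kappa(\xi+\eta)} .
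\end{equation}
The mixed derivative of \eqref{eq_comp} has the sign of
\begin{equation}\label{eq_mixed}
(A'(\xi)+\kappa')(B'(\eta)+\kappa')-\kappa'(1-\kappa'),\qquad\kappa'=\kappa'(\xi+\eta).
\end{equation}

\textit{Equality.} The choice $A=\alpha\xi$, $B=\beta\eta$ defines smooth decreasing generators on $(0,1]$. By \eqref{eq_ab}, expression \eqref{eq_mixed} becomes $2(\kappa'-w)^2\ge0$, so $D_{-1}$ is a copula. Taking $\xi=\eta=T$ gives $D_{-1}(u,v)=L(u,v)$.

\textit{Inequality.} Suppose that a copula \eqref{eq_D} has $D_\theta(u,v)<L(u,v)$. After moving constants we have $\theta=-1$, $f(u)>\nu(T)$ and $g(v)>\nu(T)$. For $0\le\xi\le T$ let $s(\xi)$ be the smallest $s\ge0$ with $f(e^{-s})=\nu(\xi)$, and define $t(\eta)$ in the same way. These functions are increasing, with $s(T)<-\log u$ and $t(T)<-\log v$. Hence
$$\int_0^T(A'+w)<(\alpha+w)T,\qquad\int_0^T(B'+w)<(\beta+w)T .$$
The function \eqref{eq_comp} is 2-increasing and nonincreasing in each variable. So, for a.e.\ $\xi$, the numbers $A'(\xi)+w$ and $B'(T-\xi)+w$ are nonnegative and, by \eqref{eq_mixed}, their product is at least $w(1-w)$. The Cauchy--Schwarz inequality gives
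$$w(1-w)T^2<(\alpha+w)(\beta+w)T^2,$$
which contradicts \eqref{eq_ab}.
\end{proof}

\begin{theo}\label{th_rho}
Over all copulas \eqref{eq_D}, the minimum of Blomqvist's coefficient $4D_\theta(\frac12,\frac12)-1$ is $4L(\frac12,\frac12)-1\approx-0.602$. Moreover, all of them satisfy
$$\rho(D_\theta)\ge7-\frac{19\pi^2}{24}=-0.8134\ldots$$
\end{theo}
\begin{proof}
The first statement is Theorem \ref{th_low} at $u=v=\frac12$, where $\delta=0$, $T\approx2.641$ and $z\approx1.512$. The second follows by integrating $L$; see the Appendix.
\end{proof}

\section{A preliminary result}

The extremal copulas of Theorem \ref{th_low} have a density that vanishes along an arc, $\xi+\eta=T$. We now show that the curve of zeros can be prescribed, and that a full curve determines the copula.

\begin{defi}
A decreasing curve is a continuous path $\Gamma$ in $(0,1]^2$ that runs from the corner $(1,0)$ to the corner $(0,1)$, both excluded, and never moves right or down.
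\end{defi}

It may contain horizontal and vertical segments, also on the edges $u=1$ and $v=1$. We write $u=e^{-s}$, $v=e^{-t}$ and parametrize $\Gamma$ by $\sigma=s-t\in\R$. A dot denotes $d/d\sigma$. Then $s$ and $t$ are Lipschitz, $s(-\infty)=t(+\infty)=0$, and
$$\dot s=k,\qquad\dot t=-\bar k,\qquad 0\le k\le1,\qquad\bar k=1-k .$$

In this section $\theta=-1$, and we put
\begin{equation}\label{eq_pq}
p=\frac{1+f^*g}{1+fg},\qquad q=\frac{1+fg^*}{1+fg}.
\end{equation}
By \eqref{eq_Q1}, at a zero of $Q$ we have
\begin{equation}\label{eq_zero}
(f^*-f)(g^*-g)=pq(1+fg)^2,\qquad\text{and so}\qquad(p-1)(q-1)=pq\,fg .
\end{equation}

\begin{rem}\label{rem_bound}
Let $D_{-1}$ be a copula with $C^1$ generators verifying H2. Where $Q=0$,
\begin{equation}\label{eq_bound}
0\le1-\frac1p\le\sqrt{1-v},\qquad0\le1-\frac1q\le\sqrt{1-u}.
\end{equation}
\end{rem}
\begin{proof}
H2 gives $p,q\ge1$. From $\partial_vD_{-1}\le1$ and \eqref{eq_zero} we get $uq\le1+fg\le2-1/q$, that is, $(q-1)^2\le(1-u)q^2$. The bound on $p$ is symmetric.
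\end{proof}

Let $\chi(p)=(p-1)(2p-1)$ and consider the system
\begin{equation}\label{eq_sys}
\frac{\dot p}p=k\chi(p)-\bar kq,\qquad\frac{\dot q}q=kp-\bar k\chi(q).
\end{equation}
By a \textit{solution} we mean a pair of locally Lipschitz functions $p,q:\R\to[1,\infty)$ that satisfies \eqref{eq_sys} a.e.

\begin{rem}\label{rem_build}
Each solution gives a copula $D_{-1}$ with strictly decreasing, unbounded generators in $C^1(0,1]$. Its density vanishes on $\Gamma$ and is positive on $(0,1)^2\setminus\Gamma$, and \eqref{eq_pq} holds along $\Gamma$. In particular, each solution verifies \eqref{eq_bound}.
\end{rem}
\begin{proof}
Choose $r>0$ with $\dot r/r=-k(2p-1)-\bar k(2q-1)$ and set
$$x=\frac{q-1}{qr},\quad X=\frac{p(2q-1)}{qr},\quad y=\frac{(p-1)r}p,\quad Y=\frac{q(2p-1)r}p .$$
Then $X>2x\ge0$, $Y>2y\ge0$ and $xy<1$. With $\Delta=pq+(p-1)(q-1)$,
\begin{equation}\label{eq_four}
1+xy=\frac\Delta{pq},\quad1+Xy=\frac\Delta q,\quad1+xY=\frac\Delta p,\quad1+XY=2\Delta .
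\end{equation}
The logarithmic derivative of $1/(qr)$ is $k(p-1)+\bar kq(2q-1)$. Using \eqref{eq_sys}, we find $qr\dot x=k\Delta$ and $qr\dot X=2kp^2\Delta$, while $qr(X-x)=\Delta$. Together with the symmetric computation, this gives
\begin{equation}\label{eq_flow}
\dot x=k(X-x),\quad\dot X=2p^2\dot x,\quad\dot y=-\bar k(Y-y),\quad\dot Y=2q^2\dot y .
\end{equation}

So $x,X$ are continuous increasing functions of $s$, and $y,Y$ are continuous increasing functions of $t$. As $\sigma\to-\infty$ we have $t\to\infty$ and $dy/dt>y$, hence $y\to\infty$ and $x\to0$. Likewise $x\to\infty$ and $y\to0$ as $\sigma\to+\infty$. Therefore $f(e^{-s})=x$ and $g(e^{-t})=y$ define strictly decreasing unbounded generators with $f(1)=g(1)=0$, $f^*=X$ and $g^*=Y$. They are $C^1$ up to the point $1$ because $X$ and $Y$ are monotone. By \eqref{eq_four}, both \eqref{eq_pq} and $Q=0$ hold on $\Gamma$.

It remains to prove \eqref{eq_crit} away from $\Gamma$. Write
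$$\Lambda(\sigma,\tau)=\Lambda\big([x(\sigma),X(\sigma)],[y(\tau),Y(\tau)]\big).$$
Fix $\tau$ and put $y_0=y(\tau)$, $Y_0=Y(\tau)$. By \eqref{eq_flow},
$$\partial_\sigma\Lambda(\sigma,\tau)=\frac{(Y_0-y_0)\,\dot x}{(1+Xy_0)(1+XY_0)}\left[2p^2-\frac{1+Xy_0}{1+xy_0}\cdot\frac{1+XY_0}{1+xY_0}\right].$$
The bracket decreases strictly in $y_0$ and in $Y_0$, and by \eqref{eq_four} it vanishes when $(y_0,Y_0)=(y(\sigma),Y(\sigma))$. So it has the sign of $t(\sigma)-t(\tau)$, and
$$\Lambda(\sigma,\tau)\le\Lambda(\tau,\tau)=\log2 .$$
Suppose that equality holds. Among the points between $\tau$ and $\sigma$ where $t=t(\tau)$, let $\tau_1$ be the closest to $\sigma$. Then $k=0$ a.e.\ between $\tau_1$ and $\sigma$. Thus $(s(\sigma),t(\tau))=(s(\tau_1),t(\tau_1))$, which is a point of $\Gamma$.
\end{proof}

\begin{rem}\label{rem_sys}
For every decreasing curve, system \eqref{eq_sys} has exactly one solution.
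\end{rem}
\begin{proof}
\textit{Existence.} Suppose first that $k=0$ for $\sigma<-n$ and $k=1$ for $\sigma>n$. On $[-n,n]$ start from $p_0=q_0=1$ and solve the scalar problems
\begin{align*}
\dot p_{j+1}/p_{j+1}&=k\chi(p_{j+1})-\bar kq_j,& p_{j+1}(n)&=1,\\
\dot q_{j+1}/q_{j+1}&=kp_j-\bar k\chi(q_{j+1}),& q_{j+1}(-n)&=1 .
\end{align*}
By comparison, these functions exist on $[-n,n]$, are nondecreasing in $j$, and satisfy
\begin{equation}\label{eq_iter}
1\le p_{j+1}\le\exp\int_{-n}^n\bar kq_j,\qquad1\le q_{j+1}\le\exp\int_{-n}^nkp_j .
\end{equation}
Since $p-\chi(p)=1-2(p-1)^2$, integrating the two equations gives
$$0\le\log p_{j+1}(-n)+\log q_{j+1}(n)\le\int_{-n}^n\big[1-2k(p_{j+1}-1)^2-2\bar k(q_{j+1}-1)^2\big].$$
So the integrals in \eqref{eq_iter} are bounded in $j$. The iterates converge boundedly, and their limit satisfies \eqref{eq_sys} on $[-n,n]$. We extend it by $(p,q)=(p(-n)e^{-n-\sigma},1)$ for $\sigma<-n$ and by $(p,q)=(1,q(n)e^{\sigma-n})$ for $\sigma>n$.

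For a general curve, replace $k$ by $0$ for $\sigma<-n$ and by $1$ for $\sigma>n$. Up to a shift of the parameter this describes a decreasing curve, whose coordinates satisfy $s_n\le s$ and $t_n\le t$ on $[-n,n]$. By \eqref{eq_bound} the corresponding solutions are bounded on each compact interval, uniformly for large $n$, and by \eqref{eq_sys} so are their derivatives. A subsequence converges locally uniformly to a solution.

\textit{Uniqueness.} Given two solutions $(p,q)$ and $(\tilde p,\tilde q)$, put $d_1=|\log(p/\tilde p)|$ and $d_2=|\log(q/\tilde q)|$. As $\chi$ increases on $[1,\infty)$, we have a.e.
$$\dot d_1\ge k|\chi(p)-\chi(\tilde p)|-\bar k|q-\tilde q|,\qquad\dot d_2\le k|p-\tilde p|-\bar k|\chi(q)-\chi(\tilde q)| .$$
Now $|\chi(p)-\chi(\tilde p)|-|p-\tilde p|=2(p+\tilde p-2)|p-\tilde p|\ge2(p-\tilde p)^2$, so
$$\dot d_1-\dot d_2\ge2k(p-\tilde p)^2+2\bar k(q-\tilde q)^2 .$$
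By \eqref{eq_bound}, $d_2(-\infty)=d_1(+\infty)=0$. The nondecreasing function $d_1-d_2$ is therefore zero. Hence at almost every point $p=\tilde p$ or $q=\tilde q$, and $d_1=d_2$ then gives both.
\end{proof}

\begin{theo}\label{th_curve}
Let $\Gamma$ be a decreasing curve. Among all copulas \eqref{eq_D}, with arbitrary generators, exactly one has a density that is continuous on $(0,1]^2$ and vanishes on $\Gamma$. This copula, denoted by $D^\Gamma$, can be written with $\theta=-1$ and strictly decreasing unbounded generators in $C^1(0,1]$. Its density is positive on $(0,1)^2\setminus\Gamma$.
\end{theo}
\begin{proof}
After Remarks \ref{rem_build} and \ref{rem_sys}, only uniqueness is left. Let $D$ be such a copula. Then $\theta\ne0$, so we can take $\theta=-1$. Since $D(u,v)-u-v+1$ is the integral of the density over $[u,1]\times[v,1]$, the function $D$ is $C^1$ on $(0,1]^2$, and so are its generators on $(0,1]$.

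Let $x,X,y,Y$ be the values of $f,f^*,g,g^*$ along $\Gamma$, and define $p,q\ge0$ by \eqref{eq_pq}. The first and third equations in \eqref{eq_flow} hold by the chain rule.

The open set $\Omega=\{\sigma:pq>0\}$ is not empty. Indeed, by \eqref{eq_zero}, outside $\Omega$ either $X=x$ and $(p,q)=(1,0)$, or $Y=y$ and $(p,q)=(0,1)$. If $\Omega$ were empty, the same alternative would hold along all of $\Gamma$ by continuity, and one generator would vanish identically.

At a point of $\Omega$ the four factors in \eqref{eq_Lambda} are positive, by \eqref{eq_Q2}. So the logarithm $\Lambda$ is a smooth function of $(x,X,y,Y)$ nearby, and at that point
$$\partial_X\Lambda=\frac{Y-y}{(1+Xy)(1+XY)}\ne0,\qquad\partial_x\Lambda=-2p^2\,\partial_X\Lambda .$$
Since $Q\ge0$, with equality on $\Gamma$, for $\sigma$ and $\tau$ near that point we have
$$\Lambda(\sigma,\tau)-\Lambda(\tau,\tau)\le0\le\Lambda(\sigma,\sigma)-\Lambda(\tau,\sigma).$$
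The mean value theorem, applied to both differences, gives
$$X(\sigma)-X(\tau)=(2p^2+o(1))\,(x(\sigma)-x(\tau))$$
as $\sigma$ and $\tau$ tend to the point. The same argument applies to $Y$. So $X$ and $Y$ are locally Lipschitz and \eqref{eq_flow} holds on $\Omega$. Differentiating \eqref{eq_pq} and using \eqref{eq_zero},
$$\frac{\dot p}p=(2p-1)\frac{y\dot x}{1+xy}+\frac{(X-x)\dot y}{(1+Xy)(1+xy)}=k\chi(p)-\bar kq ,$$
and symmetrically for $q$. Thus \eqref{eq_sys} holds on $\Omega$.

In particular $\log p$ and $\log q$ cannot tend to $-\infty$ at a finite point, so $\Omega=\R$. By \eqref{eq_zero}, $(X-x)(Y-y)>0$ everywhere. Changing the sign of both generators if necessary, they verify H2 and $p,q\ge1$. So $(p,q)$ is the unique solution of \eqref{eq_sys}.

Finally, by \eqref{eq_flow} the logarithmic derivative of $X-x=-uf'$ is $k(2p^2-1)$. This determines $f$ up to a constant factor. By \eqref{eq_zero} the product $(X-x)(Y-y)$ is a function of $p$ and $q$, so $g$ is determined up to the reciprocal factor.
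\end{proof}

A decreasing curve is determined by its part in the open square, so different curves give different copulas.

\begin{ex}
Let $\Gamma$ consist of the edges $u=1$ and $v=1$. The solution is $p=1/v$, $q=1/u$, and
$$D^\Gamma(u,v)=\frac{u^2v^2}{uv+(1-u)(1-v)} .$$
This copula appears in \cite{KPS} as the extremal one under the condition that the density vanish at $(1,1)$.
\end{ex}

\section{The characterization}

We need one operation, due to Khoudraji \cite{K} and Liebscher \cite{L}.

\begin{defi}
Let $a,b:(0,1]\to(0,1]$ satisfy $a(1)=b(1)=1$, and let $a(u)$, $u/a(u)$, $b(v)$, $v/b(v)$ be nondecreasing. For a copula $C$, we call
$$\frac{u}{a(u)}\cdot\frac{v}{b(v)}\cdot C(a(u),b(v))$$
a dilution of $C$.
\end{defi}

A dilution is a copula. It has uniform margins, and it is the distribution function of $(\max\{U_1,U_2\},\max\{V_1,V_2\})$, where $U_1$, $V_1$ and $(U_2,V_2)$ are independent and have the three factors as distribution functions (atoms at $0$ are allowed). A dilution of a dilution is again a dilution.

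On a copula \eqref{eq_D} the operation replaces $f,g$ by $f\circ a$, $g\circ b$; in this form it is used in \cite[Lemma 3.1]{KPS}. Since $a(u)\ge u$ and $b(v)\ge v$, under H2 it moves $D_\theta$ pointwise towards $uv$.

For $M\ge1$ let $h_M(u)=\min\{1,M(1-u)\}$, as in \cite{AS}, and
$$E_M(u,v)=\frac{uv}{1-h_M(u)h_M(v)/M}.$$
This is a copula by Remark \ref{rem_crit}. In \cite{KPS} these copulas are shown to be upper bounds for the case $\theta>0$, and the positive half of the next theorem is a short step from there. The substance lies in the negative half.

\begin{theo}\label{th_main}
Let $\theta\neq0$ and let $f$ and $g$ verify H1, H2. Then
$$D_\theta\text{ is a copula}\quad\Longleftrightarrow\quad D_\theta\text{ is a dilution of }
\begin{cases}E_M\text{ for some }M\ge1,&\theta>0,\\ D^\Gamma\text{ for some decreasing curve }\Gamma,&\theta<0.\end{cases}$$
Moreover, no $E_M$ and no $D^\Gamma$ is a dilution of a different copula \eqref{eq_D} with monotone generators.
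\end{theo}
\begin{proof}
$\Longleftarrow)$ Dilutions of copulas are copulas.

\medskip
$\Longrightarrow)$ Let $\theta>0$. Since $\theta fg<1$, the generators are bounded, and we normalize them by $f(0+)=g(0+)=1$. With $M=1/\theta\ge1$, Remark \ref{rem_crit} gives $f^*\le M$ a.e., hence $f\le M(1-u)$. The function $a=1-f/M$ is positive and nondecreasing, $(u/a)'=(1-f^*/M)/a^2\ge0$, and $f=h_M\circ a$. The same holds for $g$.

Now let $\theta<0$; we can take $\theta=-1$. We enlarge the intervals in \eqref{eq_crit} as far as possible. The device is a double conjugation, as with $c$-transforms in optimal transport.

\medskip
\textit{Step 1: the largest intervals.} Call two compact intervals $I,J\subset[0,\infty)$ \textit{compatible} if $\Lambda(I,J)\le\log2$. Let $\mathcal I$ consist of the intervals compatible with every $[g(v),g^*(v)]$, and $\mathcal J$ of those compatible with every member of $\mathcal I$. Then $\mathcal I$ contains all the intervals $[f,f^*]$ and $\mathcal J$ all the intervals $[g,g^*]$. Each family consists exactly of the intervals compatible with all members of the other. Both are closed under limits and under passing to subintervals. Hence
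$$\varphi(x)=\sup\{X:[x,X]\in\mathcal I\},\qquad\psi(y)=\sup\{Y:[y,Y]\in\mathcal J\}$$
are nondecreasing and upper semicontinuous on $[0,\infty)$. We discuss $\varphi$; the case of $\psi$ is the same.

Since $\int_0^\infty(1+\xi\eta)^{-2}d\eta=1/\xi$, we have $\varphi(x)\ge2x$. Next, $\log g\to-\infty$ at the smallest zero of $g$, so $g^*/g$ is unbounded near it. Thus $\mathcal J$ contains intervals $[y_n,Y_n]$ with $0<y_n\to0$ and $y_n/Y_n\to0$. For these,
$$\lim_{X\to\infty}\Lambda([x,X],[y_n,Y_n])=\log\frac{1+xy_n}{xy_n+y_n/Y_n}\longrightarrow\infty .$$
So $\varphi$ is finite.

For $0<x\le X$ put $\ell(x,X)=\sup_{y\ge0}\Lambda([x,X],[y,\psi(y)])$. The supremum is attained, because the expression is upper semicontinuous in $y$ and tends to $0$ as $y\to\infty$. So $\ell$ increases strictly in $X$. It is also 1-Lipschitz in $\log x$ and in $\log X$. Therefore $\varphi(x)$ is the unique root of $\ell(x,\cdot)=\log2$, and $\varphi$ is continuous for $x>0$. Being monotone and upper semicontinuous, it is also continuous at $0$.

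Call $(x,y)$ a \textit{contact} if $\Lambda([x,\varphi(x)],[y,\psi(y)])=\log2$. We have just seen that every $x>0$, and likewise every $y>0$, belongs to a contact.

\medskip
\textit{Step 2: the contacts are ordered.} Suppose that two contacts satisfy $x_1<x_2$ and $y_1<y_2$. Let $I_i=[x_i,\varphi(x_i)]$ and $J_i=[y_i,\psi(y_i)]$; these intervals have positive length. By the composition formula for determinants \cite{Ka},
$$\det[\Lambda(I_i,J_j)]=\iint_{\xi_1<\xi_2}\iint_{\eta_1<\eta_2}\det[\mathbf 1_{I_i}(\xi_j)]\,\det[\mathbf 1_{J_i}(\eta_j)]\,\det\big[(1+\xi_i\eta_j)^{-2}\big].$$
As $\varphi$ and $\psi$ are nondecreasing, the first two determinants are nonnegative, and they are positive on sets of positive measure. The third is negative. Hence $(\log2)^2<\Lambda(I_1,J_2)\Lambda(I_2,J_1)\le(\log2)^2$, a contradiction.

\medskip
\textit{Step 3: the undiluted copula.} Put $\Phi(x)=\int_0^xd\xi/(\varphi(\xi)-\xi)$. From $-uf'\le\varphi(f)-f$ we get
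\begin{equation}\label{eq_dil}
\int_{f(u_2)}^{f(u_1)}\frac{d\xi}{\varphi(\xi)-\xi}\le\log\frac{u_2}{u_1},\qquad0<u_1<u_2\le1 .
\end{equation}
In particular $\Phi$ is finite. Define $\hat f$ by $\Phi(\hat f(u))=-\log u$ on $(u_0,1]$, where $u_0=e^{-\Phi(\infty)}$, and define $\hat g$ on $(v_0,1]$ in the same way from $\psi$. These functions are $C^1$, with $\hat f^*=\varphi(\hat f)$ and $\hat g^*=\psi(\hat g)$. So $\hat D=uv/(1+\hat f\hat g)$ is 2-increasing on $(u_0,1]\times(v_0,1]$, and hence $\hat D\ge u+v-1$ there.

For fixed $v<1$ we have $\hat D\to0$ as $u\downarrow u_0$. Taking $v$ close to $1$ forces $u_0=0$, and similarly $v_0=0$. Thus $\hat D$ is a copula with a continuous density on $(0,1]^2$.

The function $a=e^{-\Phi(f)}$ is nondecreasing, $u/a$ is nondecreasing by \eqref{eq_dil}, and $f=\hat f\circ a$. The same holds for $g$. So $D_{-1}$ is a dilution of $\hat D$.

\medskip
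\textit{Step 4: the curve.} In the coordinates $(s,t)$, the zeros of the density of $\hat D$ form a closed set $Z\subset[0,\infty)^2$. By Step 1 it meets every line $s=\text{const}>0$ and every line $t=\text{const}>0$. By Step 2 none of its points exceeds another in both coordinates.

For $s>0$ choose $t_0(s)$ with $(s,t_0(s))\in Z$. The function $t_0$ is nonincreasing. A level $t$ with $t_0(s+)<t<t_0(s-)$ can meet $Z$ only at $(s,t)$. A level $t>t_0(0+)$ can meet it only at $(0,t)$. A level $0<t<t_0(\infty)$ could not meet it at all, so $t_0(\infty)=0$. Hence $Z$ contains the graph of $t_0$, completed by vertical segments at the jumps and, if $t_0(0+)<\infty$, by the half-line above $(0,t_0(0+))$. This is a decreasing curve $\Gamma$, and $\hat D=D^\Gamma$ by Theorem \ref{th_curve}.

\medskip
\textit{No copula in the list is redundant.} Dilution preserves the sign of $\theta$. Let $E_M$ be a dilution of $D$, which in turn is a dilution of $E_N$. Then $E_M\le D\le E_N$. Letting $u,v\to0$ in the denominators gives $N\le M$, which settles the case $M=1$. If $M>1$, then $E_M(u,u)=u$ at $u=1-1/M$, while $E_N(u,u)<u$ for all $u\in(0,1)$ other than $1-1/N$. So $N=M$ and $D=E_M$.

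Let $D^\Gamma$ be a dilution of $D$, which in turn is a dilution of $D^{\Gamma'}$. Then $D^{\Gamma'}\le D\le D^\Gamma$, and $D^\Gamma$ has generators $f=\hat f\circ a$ and $g=\hat g\circ b$, where $\hat f,\hat g$ generate $D^{\Gamma'}$. We have a.e.
$$f^*-f=\frac{ua'}a\,(\hat f^*-\hat f)\circ a,\qquad0\le\frac{ua'}a\le1 .$$
By continuity, $[f,f^*]$ at $u$ is contained in $[\hat f,\hat f^*]$ at $a(u)$ for every $u$, and likewise for $g$. On $\Gamma$ the smaller intervals already give equality in \eqref{eq_crit}, so the inclusions cannot be strict there. Since $\Gamma$ passes over every $u\in(0,1)$, we get $ua'/a=1$ a.e., that is, $a(u)=u$. Similarly $b(v)=v$. Hence $D^{\Gamma'}=D=D^\Gamma$.
\end{proof}

This identifies the form of the solutions of the extremal problem in \cite{KPS}.

\begin{theo}
Every minimizer of $\rho$ in $\overline{\mathcal F_-}$ is one of the copulas $D^\Gamma$, and
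$$\rho_*=\min_\Gamma\rho(D^\Gamma)\ge7-\frac{19\pi^2}{24}.$$
\end{theo}
\begin{proof}
Each $D^\Gamma$ lies in $\overline{\mathcal F_-}$: dilute it with $a(u)=b(u)=\varepsilon+(1-\varepsilon)u$ and let $\varepsilon\to0$. A minimizer $C$ exists by compactness, and $C\neq uv$ because $\rho_*<0$.

By Theorem \ref{th_low}, $C>0$ on $(0,1]^2$. So $R=uv/C-1$ is a finite pointwise limit of products of nonnegative nonincreasing functions. If $R(u_1,v_1)>0$, then $R(u,v)=R(u,v_1)R(u_1,v)/R(u_1,v_1)$. Thus $C$ has the form \eqref{eq_D} with $\theta<0$ and generators verifying H1, H2. By Theorem \ref{th_main}, $C\ge D^\Gamma$ for some $\Gamma$, and minimality forces equality. The numerical bound is Theorem \ref{th_rho}.
\end{proof}

\begin{rem}
\begin{itemize}
\item The curve $\Gamma$ is free: there is no inequality left to check. The search for $\rho_*$ thus involves one monotone curve in place of two generators tied by a constraint at every point of $S$. With the example of \cite{KPS} we have $-0.8135<\rho_*<-0.7543$. The optimal curve remains unknown.
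\item Theorems \ref{th_low}, \ref{th_rho} and \ref{th_curve} allow arbitrary generators. Theorem \ref{th_main} covers monotone generators only.
\end{itemize}
\end{rem}

\section*{Appendix}

We prove the bound on $\rho$ in Theorem \ref{th_rho}. With $z$ as in \eqref{eq_param}, Theorem \ref{th_low} gives
\begin{equation}\label{eq_rho}
\rho(D_\theta)\ge-12\iint_Suv\,\frac z{1+z}.
\end{equation}
We estimate $z$ in terms of $r=\sqrt{(1-u)(1-v)/(uv)}$.

\medskip
\textit{Reduction to the diagonal.} Put $\bar\alpha=\alpha+w$ and $\bar\beta=\beta+w$, so that $\bar\alpha\bar\beta=w(1-w)$ and $\bar\alpha+\bar\beta=1-2w$. Differentiating \eqref{eq_param}, with $s=-\log u$ and $t=-\log v$, we find
\begin{equation}\label{eq_dz}
\bar\beta\,ds+\bar\alpha\,dt=\frac{\bar\alpha\bar\beta\,(1-e^{-T})}m\,\frac{dz}z .
\end{equation}
Follow a level curve of $z$ with $\delta>0$ increasing. Then $T$ and $s-t=\delta T$ increase. By \eqref{eq_dz}, $d\log r^2=ds/(1-u)+dt/(1-v)$ has the sign of
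$$F=\bar\alpha(1-v)-\bar\beta(1-u).$$
For fixed $\delta$, $F$ is a linear combination of five real exponentials in $T$, one of them constant. By Rolle's theorem it has at most four real zeros, counted with multiplicity. Both $(1-u)/\bar\alpha$ and $(1-v)/\bar\beta$ have the expansion
$$T-(\bar\alpha+\bar\beta)\frac{T^2}2+(\bar\alpha^2+4\bar\alpha\bar\beta+\bar\beta^2)\frac{T^3}6+O(T^4),$$
so all four zeros are at $T=0$. Since $F\to\delta>0$ as $T\to\infty$, we get $F>0$. By symmetry, $r$ is smallest on each level curve at its diagonal point.

On the diagonal, $\bar\alpha=\bar\beta=1/\sqrt8$, $r=e^s-1$ and $y:=\sqrt z=\sinh(T/2)/\sqrt2$. There \eqref{eq_dz} becomes
$$(1+r)\frac{dy}{dr}=y+\sqrt{1+2y^2},\qquad y(0)=0 .$$
The solution $y(r)$ is increasing, so $z\le y(r)^2$ on the whole open square.

\medskip
\textit{A rational majorant.} For $\bar y=r+r^3/(3+r)$ we have
$$N:=(1+r)\bar y'-\bar y=1+r^2+\frac{2r^3}{(3+r)^2},\qquad N^2-1-2\bar y^2\ge\frac{r^3(4-3r+6r^2-r^3)}{(3+r)^2}.$$
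The last expression is nonnegative for $r\le5$, so $y\le\bar y$ there by comparison. With $\omega=r^2/(1+r^2)$ we claim that
\begin{equation}\label{eq_maj}
\frac z{1+z}\le\omega+\omega^2(1-\omega)\,\frac{6+4\omega}9 .
\end{equation}
For $r\ge5$ the right side is at least $1$. For $r\le5$ replace $z$ by $\bar y^2$. After clearing denominators, the inequality becomes $P\ge0$, where, with $\varepsilon=r-1$,
\begin{align*}
P&=18-21r+42r^2-47r^3+18r^4-5r^5+2r^6+r^7\\
&=8-12\varepsilon+10\varepsilon^2+50\varepsilon^3+58\varepsilon^4+28\varepsilon^5+9\varepsilon^6+\varepsilon^7 .
\end{align*}
For $\varepsilon\ge0$ we have $P\ge8-12\varepsilon+10\varepsilon^2>0$. For $-1\le\varepsilon\le0$ we have $P\ge\varepsilon^2(30+50\varepsilon+30\varepsilon^2)\ge0$. This proves \eqref{eq_maj}.

\medskip
\textit{Integration.} With $u=(1+\xi)/2$ and $v=(1+\eta)/2$,
$$uv\,\omega=\frac{(1-\xi^2)(1-\eta^2)}{8(1+\xi\eta)},\qquad uv\,\omega^2(1-\omega)=\frac{(1-\xi^2)^2(1-\eta^2)^2}{32(1+\xi\eta)^3}.$$
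The reflection $(\xi,\eta)\mapsto(-\xi,-\eta)$ preserves the second function and exchanges $\omega$ with $1-\omega$. So $6+4\omega$ may be replaced by $8$ when \eqref{eq_maj} is inserted in \eqref{eq_rho}. Expanding in powers of $\xi\eta$ and summing over odd $j\ge1$ by partial fractions,
\begin{align*}
\iint_Suv\,\omega&=\sum_j\frac1{2j^2(j+2)^2}=\frac{\pi^2}{32}-\frac14,\\
\iint_Suv\,\omega^2(1-\omega)&=\sum_j\frac{j+1}{j(j+2)^2(j+4)^2}=\frac{5\pi^2}{128}-\frac38 .
\end{align*}
Therefore
$$\rho(D_\theta)\ge-12\Big(\frac{\pi^2}{32}-\frac14\Big)-\frac{32}3\Big(\frac{5\pi^2}{128}-\frac38\Big)=7-\frac{19\pi^2}{24}.$$

\end{document}
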